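# Tight Worst-Case Rates for the Bi-level ADMM in AC Optimal Power Flow with Dynamic Line Ratings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-period AC optimal power flow with conductor temperature limits can be solved by a bi-level Alternating Direction Method of Multipliers (ADMM). Under descent and boundedness assumptions, this method reaches an $\epsilon$-stationary point in $O(\epsilon^{-4})$ iterations, or $O(\epsilon^{-3})$ if its multipliers stay bounded. We show that neither rate can be improved uniformly over networks. We construct instances with $O(\log(1/\epsilon))$ buses, linear costs, and one thermally limited line that require these numbers of iterations from a prescribed start. The lower bounds hold for every inner stopping rule and every nondecreasing sequence of penalties. For networks of fixed size with quadratic costs, under the same assumptions, we use the closed-form solution of the heat equation to prove the better rates $O(\epsilon^{-3})$ and $O(\epsilon^{-2})$. These exponents are also sharp, even among instances that do not depend on $\epsilon$.

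## I. Introduction

Dynamic Line Ratings (DLR) let an operator load a line according to the weather around it. When conductor temperature is modeled explicitly, the AC Optimal Power Flow (ACOPF) problems of successive periods become coupled through a nonlinear heat equation. Rabecq, Lee, and Sun [1] solve this equation in closed form, decompose the resulting DLR-ACOPF problem in space and time, and apply the bi-level ADMM of Sun and Sun [2], [3]. The same method has been used for security-constrained ACOPF [4].

The guarantee in [1]–[3] is $O(\epsilon^{-4})$ inner iterations, or $O(\epsilon^{-3})$ with bounded multipliers. Dual descent ADMM has the same general exponent [5]. However, the 2000-bus runs in [1] average fewer than 20 inner iterations. This raises the question of whether the bounds are loose, or whether power flow and heat equations have enough structure to allow better ones.

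Existing lower bounds do not answer this question. Steepest descent can require nearly $\epsilon^{-2}$ steps [6], and oracle lower bounds of order $\epsilon^{-2}$ are known under affine or convex constraints [7], [8]. Recent method-specific bounds concern convex ADMM [9] and a linearized augmented Lagrangian method [10]. On the positive side, the gradient method is faster on definable functions [11], but that result concerns a fixed smooth objective. Here the feasible set may be singular and the penalty may diverge.

This work determines the worst-case exponents of the method, as summarized in Table I. The size $n$ is the number of periods times the total number of buses, branches, and generators. The number of line-period pairs with a transient temperature model is $\ell$.

**Table I. Inner iterations needed for $\epsilon$-stationarity**

| Result | Instances | General | Bounded multipliers |
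|---|---|---|---|
| [1]–[3] | any size | $O(\epsilon^{-4})$ | $O(\epsilon^{-3})$ |
| Theorem 7 | $O(\log(1/\epsilon))$ buses | $\Omega(\epsilon^{-4})$ | $\Omega(\epsilon^{-3})$ |
| Theorem 7 | $O(d)$ buses, $2^d\le c/\epsilon$ | $\Omega(2^d\epsilon^{-3})$ | $\Omega(2^d\epsilon^{-2})$ |
| Theorem 9 | $O(d)$ buses, independent of $\epsilon$ | $\Omega(\epsilon^{-3(1-2^{-d})})$ | $\Omega(\epsilon^{-2(1-2^{-d})})$ |
| Theorem 12 | size $n$, quadratic costs | $2^{O(n+\ell^2)}\epsilon^{-3}$ | $2^{O(n+\ell^2)}\epsilon^{-2}$ |

The upper bounds use Assumptions 2 and 3 below, and the hard instances satisfy both. We know of no earlier lower bound matching the rates of [1]–[3].

The hard networks are valid instances of the model in [1], but they are artificial. They have zero angle limits, some fixed voltages, and series capacitors, and the run starts from a chosen point with an overloaded line. The lower bounds do not cover decreasing penalties or other algorithms.

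Several ingredients come from earlier work. Power flow gadgets were used for hardness in [12], and the reduction of polynomial equations to sums and reciprocals follows [13]. Slowing descent with Chebyshev polynomials is Nesterov's idea (see [14]), and repeated squaring is a standard source of high-order tangency. Our upper bound adapts Yomdin's quantitative Sard theorem [15] and the curve-length method of D'Acunto and Kurdyka [16].

Section II states the model and the algorithm. Section III builds the networks, Section IV proves the lower bounds, and Section V proves the upper bounds.

## II. DLR-ACOPF and the Bi-level ADMM

### A. Model

The decomposed problem of [1] is

$$\min\ C(x)\quad\text{s.t.}\quad x\in X,\quad y\in Y,\quad Ax+By=0. \tag{1}$$

The set $X$ is the product over periods of the ACOPF constraints in rectangular coordinates. These are power balance, limits on voltage magnitudes, angle differences and generation, and the equations for the squared current $\iota$ of each *monitored* line. The monitored lines are the subset of branches that carry a temperature model. One bus fixes the phase. The cost $C$ has degree at most two in the real generator outputs.

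The set $Y$ is the product of the ramping and temperature constraints. During a period with constant $\iota\ge0$, the temperature $T>0$ obeys

$$\frac{dT}{d\tau}=K_0'+r'\iota-K_1T-K_4T^4, \tag{2}$$

with positive coefficients. The transient model bounds each end-of-period temperature by $T^{\max}$. The steady-state model bounds the equilibrium of (2) instead.

The vectors $a=-Ax$ and $b=By$ select the two copies of the real generator outputs and squared currents. We write $N_X$ and $N_Y$ for limiting normal cones.

**Definition 1** ([3]). A point $(x,y)\in X\times Y$ is *$\epsilon$-stationary* if $\|a-b\|\le\epsilon$ and, for some $v$,

$$\operatorname{dist}(-\nabla C(x)-A^\top v,\,N_X(x))\le\epsilon,\qquad \operatorname{dist}(-B^\top v,\,N_Y(y))\le\epsilon .$$

### B. Algorithm

With a slack $u$, the residual $p=b-a+u$, and $\rho=2\theta$, the augmented Lagrangian is

$$\mathcal L=C(x)+w^\top u+\tfrac\theta2\|u\|^2+v^\top p+\tfrac\rho2\|p\|^2 .$$

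An inner iteration updates $x$, $y$, $u$, and $v$ in turn, and preserves $v=-w-\theta u$. A superscript $-$ marks the previous iterate, and $\Delta$ marks the change in one iteration. The two subproblems and the slack update are

$$\min_{x\in X}\ C(x)+\theta\Big\|a-b^--\frac{u^-}2+\frac w{2\theta}\Big\|^2, \tag{3}$$

$$\min_{y\in Y}\ \theta\Big\|b-a+\frac{u^-}2-\frac w{2\theta}\Big\|^2, \tag{4}$$

$$u=\frac{u^-+2(a-b)}3,\qquad\text{so that}\quad p=-\frac{\Delta u}2 . \tag{5}$$

Eliminating $v$ turns $\mathcal L$ into

$$f(x,y,u)=C(x)+w^\top(a-b)+\tfrac\theta2\|a-b\|^2+\tfrac\theta2\|p\|^2. \tag{6}$$

After an inner loop, $w$ is replaced by the coordinatewise projection of $\hat w=w+\theta u$ onto $[-W,W]$, and the penalty is updated. The next loop starts from the current $(x,y,u)$, with $v$ reset to $-w-\theta u$.

A *monotone schedule* is any choice of inner loop lengths and nondecreasing penalties, starting from $\theta_0\ge1$. The *standard rule* is the monotone schedule that ends an inner loop when

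$$2\theta\max\{\|\Delta b+\Delta u\|,\|\Delta u\|\}\le\epsilon. \tag{7}$$

It then stops if $\|a-b\|\le\epsilon$. Otherwise it keeps $\theta$ if $\|u\|$ has shrunk by the factor $\omega<1$ over the loop, and multiplies $\theta$ by $\gamma>1$ if not. We treat $W,\theta_0,\gamma,\omega$ as constants and take $\epsilon\le1$.

**Assumption 2.** The updates are stationary points of (3) and (4). Relative to the previous iterate, the first does not increase its objective, and the second decreases its objective by at least $\frac\theta2\|\Delta b\|^2$.

**Assumption 3.** There is a constant $H$ such that $\|w\|\le H$ throughout and $f\le\min_XC+H$ at the start of each inner loop. The coordinates of points of $X$, and $T^{\max}$, are at most $H$ in absolute value.

Under Assumption 2, the optimality conditions of (3) and (4) read

$$\begin{aligned}
2\theta A^\top(\Delta b+\Delta u)&\in\nabla C+A^\top v+N_X(x),\\
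2\theta B^\top\Delta u&\in B^\top v+N_Y(y).
\end{aligned} \tag{8}$$

The output of the standard rule is therefore $\epsilon$-stationary.

**Remark 4.** Assumption 2 is the descent property used in [1, Props. 11 and 12]. Assumption 3 collects the boundedness conditions of [3, Thm. 2], on which the global rate in [1] rests. The implementation in [1] ends inner loops using only the primal residual. This is also a monotone schedule, so our lower bounds apply to it.

## III. Study of a Family of Networks

### A. Programs as networks

For $\bar s\in(0,1]$ and $N\ge1$, let

$$\mathcal D(\bar s,N)=\{(\alpha,s)\in[0,\bar s]^2:\ s\ge\alpha/N\}.$$

A *program* on $\mathcal D=\mathcal D(\bar s,N)$ is a list of functions $z_1,\dots,z_L:\mathcal D\to[-1,1]$ that begins with $\alpha$, $s$, and $s-\alpha/N$. Each later entry is either the square of an earlier entry, or an affine function of at most two earlier entries with coefficients in $[-2,2]$.

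Four entries are designated as *outputs*. One entry $h$, with values in $[0,1/25]$, is designated as the *overload*. Each entry is used at most five times.

**Lemma 5.** For every program there is a single-period instance with $O(L)$ buses, branches and generators, and one monitored line, with the following properties.

1. $X$ is the image of $\mathcal D$ under a smooth map $x(\alpha,s)$, and $(\alpha,s)$ is an affine function of $x$.
2. The monitored line carries $\iota=1+h$. Both temperature models reduce to $0\le\iota\le1$.
3. Up to additive constants, five generators produce $h$ and the four outputs. All others have zero real output.
4. For an absolute constant $S_0$, all electrical data and coordinates of $X$ are bounded by $S_0$, and $\|\partial_\xi x\|\le S_0\sum_i|\partial_\xi z_i|$ in every direction $\xi$.

*Proof.* See Appendix A. ∎

By property 1, $X$ is a smooth graph over a convex polygon. Hence

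$$\nu^\top\partial_\xi x\le0\quad\text{for all }\nu\in N_X(x)\text{ and all feasible directions }\xi\text{ of }\mathcal D. \tag{9}$$

### B. The iteration on these networks

We start with $u=w=0$, with $b=a$ on the generators, and with the line's copy in $Y$ equal to 1. Let $1+\beta$ denote this copy during the run.

**Lemma 6.** Consider a monotone schedule under Assumption 2. The generator coordinates of $a-b$, $u$, and $w$ remain zero. Writing $u$ and $w$ for the line coordinates, the objective of (3) is

$$Q(\alpha,s)=C+\theta\sum_z(z-z^-)^2+\theta(h-\chi)^2,\qquad \chi=\beta^-+\frac{u^-}2-\frac w{2\theta}, \tag{10}$$

where $z$ ranges over $h$ and the outputs. Moreover,

$$h-\beta=\max\Big\{h,\ \frac{u^-}2-\frac w{2\theta}\Big\},\qquad u=\frac{u^-+2(h-\beta)}3. \tag{11}$$

We always have $w\ge0$, and both $u$ and $h-\beta$ lie in $[0,\max_{\mathcal D}h]$. In addition:

(a) At an $\epsilon$-stationary point, $h\le\epsilon$, and $\partial_\xi C\ge-2\epsilon\|\partial_\xi x\|$ for every feasible direction with $\partial_\xi h=0$.

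(b) When (7) holds, $\partial_\xi C+\hat w\,\partial_\xi h\ge-\epsilon\|\partial_\xi x\|$ for every feasible direction. If also $\beta<0$, then $\hat w\le\epsilon$.

*Proof.* A single period has no ramping constraints. Thus (4) is unconstrained on the generators and is a projection onto an interval on the line. Formulas (10) and (11) and the ranges follow from (3)–(5) by induction. The limit $\iota\ge0$ is inactive because $u\le1/25$.

For (a), $\beta\le0$ gives $h\le\|a-b\|\le\epsilon$. The generator part of $v$ in Definition 1 has norm at most $\epsilon$, since normals to $Y$ vanish in those coordinates. Take the inner product of the condition on $x$ with $\partial_\xi x$ and use (9).

The inequality in (b) follows in the same way from (8). If $\beta<0$, then (11) gives $\hat w=2\theta(u^--u)$, which is at most $\epsilon$ by (7). ∎

Since (4) is a convex projection in $b$ on these networks, exact minimization satisfies Assumption 2. The results below also allow any local solver that satisfies it.

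## IV. Lower Bounds

In both constructions, the parameter $\alpha$ controls the overload, and removing the overload requires a large penalty. The parameter $s$ must then cross a region of small slope, and the large penalty keeps its steps short.

### A. Networks of logarithmic size

**Theorem 7.** There is a constant $c>0$ with the following property. Let $d\ge2$ be an integer, $\epsilon\le c\,2^{-d}$, and $\Theta\in\{\epsilon^{-2},\epsilon^{-1}\}$. There is a single-period instance of size $O(d)$, with linear costs and one monitored line, and a starting point, such that:

1. Under Assumption 2 and any monotone schedule, reaching an $\epsilon$-stationary point takes at least $c\,2^d\Theta/\epsilon$ inner iterations.
2. Under Assumption 2 and the standard rule, Assumption 3 holds with $H$ independent of $d$ and $\epsilon$. If $\Theta=\epsilon^{-1}$, then also $|\hat w|\le H$.

*Proof.* Put $N=2^d$ and $\mathcal D=\mathcal D(1,N)$. Define

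$$g_0=1-s^4,\qquad g_{i+1}=2g_i^2-1,\qquad \psi(s)=N\arccos(1-s^4).$$

Then $g_i=\cos(2^i\psi/N)$ and $\psi'=4Ns/\sqrt{2-s^4}$. Thus $\psi'\le4Ns$ on $[0,1]$, and $\psi'\ge N$ on $[\frac12,1]$.

Apply Lemma 5 with overload $h=2\epsilon(1-\alpha)$ and outputs $\alpha$, $s$, $-s^2$, and $g_d=\cos\psi$. Since $|g_i'|\le2^{i+2}s$, there is an absolute constant $S$ with

$$\|\partial_\alpha x\|\le S,\qquad\|\partial_sx\|\le S(1+Ns). \tag{12}$$

Price the generators so that, up to a constant,

$$C=\mu\alpha-\kappa s^2,\qquad\mu=(8+4W)\Theta\epsilon^2,\qquad\kappa=4SN\epsilon .$$

This cost is linear in the outputs. Choose $c$ small enough that $2\epsilon\le1/25$, $\kappa\le\frac12$, and $4(W+5)N\epsilon\le\pi/6$. Start at $(\alpha,s)=(0,0)$. For part 1, the only bound on $w$ that we use is

$$0\le w\le W(1+\epsilon\theta). \tag{13}$$

*Step 1: every $\epsilon$-stationary point has $s=1$.* Lemma 6(a) gives $\alpha\ge\frac12$, so $Ns\ge\frac12$. If $s<1$, the direction $(0,1)$ is feasible. Lemma 6(a) and (12) then give

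$$8SN\epsilon s=2\kappa s\le2\epsilon S(1+Ns)\le6SN\epsilon s,$$

a contradiction.

*Step 2: the point does not move while $\theta\le\Theta$.* Suppose the previous point is $(0,0)$. Then $\beta^-=0$ and $h^--\chi\le2\epsilon+w/(2\theta)$. By (13), $w\le2W\epsilon\Theta$. Therefore

$$\theta(h-\chi)^2-\theta(h^--\chi)^2\ge-\alpha(8\theta\epsilon^2+2\epsilon w)\ge-\mu\alpha .$$

It follows that $Q(\alpha,s)-Q(0,0)\ge\theta\alpha^2+(\theta-\kappa)s^2$. This is positive away from $(0,0)$, so Assumption 2 forces the point to stay. As the schedule is monotone, every iteration that moves the point has $\theta>\Theta$.

*Step 3: all steps are short.* For $\theta>\Theta$, (13) gives $w/\theta\le2W\epsilon$, so $|h^--\chi|\le(2+W)\epsilon$. Since $Q$ does not increase,

$$(\Delta s)^2\le\frac{\mu+2\kappa|\Delta s|}\theta+(2+W)^2\epsilon^2\le(W+4)^2\epsilon^2+\epsilon|\Delta s| .$$

Thus $|\Delta s|\le(W+5)\epsilon$, and $|\Delta\psi|\le\pi/6$.

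*Step 4: steps are much shorter where $\cos\psi$ is steep.* For each integer $i$ with $N/4\le i<N/2$, let

$$J_i=[\,i\pi+\pi/3,\ i\pi+2\pi/3\,].$$

Consider an iteration for which the segment from $\psi^-$ to $\psi$ meets $J_i$. By Step 3, this segment lies in $[i\pi+\pi/6,\,i\pi+5\pi/6]$. Along it, $\frac12<s<1$ and $|g_d'|\ge N/2$.

No constraint on $s$ is active, so $\partial_sQ=0$. This reads

$$\kappa s=\theta\big(\Delta s+2s\,\Delta(s^2)+g_d'(s)\,\Delta g_d\big).$$

All three terms have the sign of $\Delta s$, and the last has modulus at least $N^2|\Delta s|/4$. Consequently,

$$|\Delta\psi|\le4N|\Delta s|\le\frac{16\kappa}{\theta N}\le\frac{64S\epsilon}\Theta .$$

By Step 1, $\psi$ must travel from $0$ to $N\pi/2$. Each of the $N/4$ intervals $J_i$ has length greater than 1, and no step meets two of them. At least $N\Theta/(256S\epsilon)$ iterations are needed, which proves part 1 after decreasing $c$.

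*Step 5: the assumptions hold.* Consider the end of a non-final loop of the standard rule, where $h-\beta>\epsilon$. If $\beta<0$, then $\hat w\le\epsilon$ by Lemma 6(b).

Otherwise $\alpha<\frac12$. Take $\xi=(1,1/N)$ if $s<1$, and $\xi=(1,0)$ if $s=1$. This direction is feasible, and

$$\partial_\xi C\le\mu,\qquad\partial_\xi h=-2\epsilon,\qquad\|\partial_\xi x\|\le3S.$$

Lemma 6(b) gives $2\epsilon\hat w\le\mu+3S\epsilon$. In both cases $\hat w=O(\Theta\epsilon)$.

By (11), $\hat w\ge\theta u>2\theta\epsilon/3$, so $\theta=O(\Theta)$. The next penalty is at most $\gamma\theta$, so all penalties are $O(\Theta)$. From (6),

$$f-\min_XC\le\mu+\kappa+2W\epsilon+4\theta\epsilon^2=O(1).$$

Finally, $0\le\hat w\le W+2\theta\epsilon$, which is bounded when $\Theta=\epsilon^{-1}$. ∎

**Remark 8.** The slow convergence is not caused by projecting $w$. Under the standard rule, the end-of-loop slacks for one value of the penalty sum to at most $4\epsilon/(1-\omega)$. Summing over the geometric sequence of penalties gives

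$$w\le W'\epsilon\theta,\qquad W'=\frac{4\gamma}{(1-\omega)(\gamma-1)},$$

whatever the projection box. Hence (13) holds with $W'$ in place of $W$. On the instance built with $W'$, part 1 holds for the standard rule with any box, or with no projection.

### B. A fixed instance

The data in Theorem 7 depend on $\epsilon$. We now fix the instance and let $\epsilon$ tend to zero.

**Theorem 9.** Let $m=2^d$ with $d\ge1$, and let $j\in\{1,m\}$. There is a single-period instance of size $O(d)$, with linear costs and one monitored line, and a starting point, both independent of $\epsilon$, such that:

1. Under Assumption 2 and any monotone schedule, reaching an $\epsilon$-stationary point takes $\Omega(\epsilon^{-(3m-j-2)/m})$ inner iterations as $\epsilon\to0$.
2. Under Assumption 2 and the standard rule, Assumption 3 holds with $H$ independent of $\epsilon$. If $j=m$, then also $|\hat w|\le H$ after every inner loop.

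The constants may depend on $m$. The exponent is $3-3/m$ for $j=1$ and $2-2/m$ for $j=m$.

*Proof.* Apply Lemma 5 on $\mathcal D(\frac15,1)$ with $h=\alpha^m$ and outputs $\alpha$, $s$, $-\alpha^j$, and $s^m$, computed by repeated squaring. Set

$$C=-\frac{m(W+3)}j\,\alpha^j+s^m,$$

and start at $(\frac15,\frac15)$. We claim that every iterate satisfies

$$\beta=0,\qquad u\le\tfrac43h,\qquad\theta\alpha^{2m-j}\ge5^{-2m}. \tag{14}$$

This holds at the start. Assume it holds at the previous iterate, so that $\chi\ge-W/(2\theta)$.

Suppose first that $\alpha<\alpha^-$. If $\alpha<s$, take $\xi=(1,0)$. If $\alpha=s$, then $s<s^-$, and we take $\xi=(1,1)$. In both cases $\xi$ is feasible. Each $z$ in (10) is monotone in a single parameter, so each term $(z-z^-)^2$ has nonpositive derivative along $\xi$. Keeping only the term for the output $\alpha$, the condition $\partial_\xi Q\ge0$ gives

$$\begin{aligned}
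0<2\theta(\alpha^--\alpha)&\le2\theta m\alpha^{2m-1}+m(W+1)\alpha^{m-1}-m(W+3)\alpha^{j-1}\\
&\le2m\big(\theta\alpha^{2m-1}-\alpha^{j-1}\big).
\end{aligned}$$

Thus $\alpha>0$, $\theta\alpha^{2m-j}>1$, and $\alpha^-\le\alpha(1+m\alpha^{2m-2})$. The last inequality gives

$$h^-\le h\exp(m^25^{2-2m})\le\tfrac32h.$$

If instead $\alpha\ge\alpha^-$, then $h^-\le h$, and the third part of (14) follows because $\theta$ does not decrease. In both cases $u^-\le2h$. Now (11) gives $\beta=0$ and $u\le\frac43h$, which proves (14).

Put $q=3m-j-2$. If $s<s^-$, the direction $(0,1)$ is feasible. Using $\partial_sQ\ge0$, (14), and $\alpha\le s$, we obtain

$$s^--s\le\frac{ms^{m-1}}{2\theta}\le\frac{m5^{2m}}2\,s^{q+1}.$$

So $s^{-q}$ grows by at most $qm5^{2m}/2$ per iteration.

At an $\epsilon$-stationary point, $\alpha^m\le\epsilon$. Either $s=\alpha$, or Lemma 6(a) with $\xi=(0,-1)$ gives $s^{m-1}=O(\epsilon)$. In both cases $s^m=O(\epsilon)$, so $s^{-q}=\Omega(\epsilon^{-q/m})$. This proves part 1.

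For part 2, every non-final loop ends with $\epsilon<h\le\alpha^j$. Apply Lemma 6(b) with $\xi=(-1,0)$ and multiply by $\alpha$. This gives $\hat wh=O(\alpha^j)$. Since $\hat w\ge\theta u\ge2\theta h/3$, we have $\theta h^2=O(1)$. By (6) and (14), the next loop starts with $f\le C+Wh+\gamma\theta h^2$, which is bounded.

If $j=m$, non-final loops have $\hat w=O(1)$, so all penalties are $O(1/\epsilon)$. The final loop ends with $u\le4\epsilon/3$, so $\hat w=O(1)$ there as well. ∎

## V. Matching Upper Bounds

We return to general instances of (1). The main tool limits the number of well-separated values that a quadratic function can take at nearly stationary points. It requires no constraint qualification, and its constant does not depend on the coefficients of the function. It therefore applies uniformly in $\theta$ and $w$.

**Lemma 10.** Let $Z=X\times Y\times\mathbb R^{\dim u}$, let $f$ be a polynomial of degree at most two, and let $R\ge1$ and $\eta,\delta>0$. Suppose that $z_1,\dots,z_L\in Z$ satisfy

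$$\|z_i\|\le R,\qquad\operatorname{dist}(-\nabla f(z_i),N_Z(z_i))\le\eta,$$

and that the values $f(z_i)$ differ pairwise by at least $\delta$. Then

$$L\le2^{O(n+\ell^2)}(1+R\eta/\delta),$$

with an absolute constant in the exponent.

*Proof.* See Appendix B. ∎

### A. Inner convergence

In the rest of this section, constants may depend on $H$, $\theta_0$, $\gamma$, and $\omega$.

**Proposition 11.** Under Assumptions 2 and 3, an inner loop of the standard rule with penalty $\theta$ has at most

$$O(\theta)\min\{\epsilon^{-2},\ 2^{O(n+\ell^2)}\epsilon^{-1}\}$$

iterations. Throughout the loop, $\|u\|=O(\theta^{-1/2})$.

*Proof.* At iteration $r$, put $\eta_r=\theta(\|\Delta b\|^2+\|\Delta u\|^2)^{1/2}$. The slack update lowers $\mathcal L$ by $\frac{3\theta}2\|\Delta u\|^2$, and the dual update raises it by $\frac\theta2\|\Delta u\|^2$. With Assumption 2, this gives

$$f_{r-1}-f_r\ge\frac{\eta_r^2}{2\theta}. \tag{15}$$

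Also, by (6),

$$f\ge\min_XC-H^2+\tfrac\theta4\|a-b\|^2+\tfrac\theta2\|p\|^2 .$$

Hence $f$ decreases by at most $H+H^2$, and $\|a-b\|$, $\|p\|$, and $\|u\|$ are $O(\theta^{-1/2})$. The iterates lie in a ball of radius $R=O(\sqrt n)$.

An iteration that fails (7) has $\eta_r>\epsilon/3$. The first bound now follows from (15), as in [3].

For the second bound, note that

$$\nabla f=\big(\nabla C+A^\top(v+2\theta p),\ B^\top(v+2\theta p),\ \theta p\big).$$

Together with (5) and (8), this gives $\operatorname{dist}(-\nabla f,N_Z)\le8\eta_r$ at iterate $r$.

Consider the iterations with $\eta/2<\eta_r\le\eta$. By (15), their values of $f$ differ pairwise by at least $\eta^2/(8\theta)$. Lemma 10 bounds their number by $2^{O(n+\ell^2)}(1+64R\theta/\eta)$. There are none unless $\eta\le4R\theta$. Summing over $\eta=2^i\epsilon/3$, $i\ge1$, proves the claim. ∎

### B. Global convergence

**Theorem 12.** Suppose that the costs have degree at most two and that Assumptions 2 and 3 hold. The standard rule returns an $\epsilon$-stationary point of (1) after at most

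$$O(1)\min\{\epsilon^{-4},\ 2^{O(n+\ell^2)}\epsilon^{-3}\}$$

inner iterations. If $\|\hat w\|\le H$ after every inner loop, the bound improves to

$$O(1)\min\{\epsilon^{-3},\ 2^{O(n+\ell^2)}\epsilon^{-2}\}.$$

*Proof.* A non-final loop ends with $\|a-b\|>\epsilon$ and $\|p\|\le\epsilon/4$, so $\|u\|>3\epsilon/4$. Proposition 11 gives $\|u\|=O(\theta^{-1/2})$. With bounded multipliers, $\|u\|=\|\hat w-w\|/\theta\le2H/\theta$. Thus the loop has $\theta\le\bar\theta$, where $\bar\theta$ is a constant multiple of $\epsilon^{-2}$ or $\epsilon^{-1}$, respectively.

While the penalty remains equal to $\theta$, the slack decreases geometrically. At most $O(1+\log(\bar\theta/\theta))$ non-final loops therefore use this penalty. The distinct penalties form a geometric sequence, so the sum of $\theta$ over all loops, including the last, is $O(\bar\theta)$. Proposition 11 completes the proof. ∎

**Corollary 13.** Consider the standard rule on instances of (1), under Assumptions 2 and 3.

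1. For a sufficiently large fixed $H$, the worst-case iteration count over all network sizes has exact order $\epsilon^{-4}$, or $\epsilon^{-3}$ with bounded multipliers. Size $O(\log(1/\epsilon))$ suffices to attain these orders. For bounded $\ell$, size $\Omega(\log(1/\epsilon))$ is necessary.
2. For a fixed instance and start, with $H$ independent of $\epsilon$, define the exponent as $\limsup_{\epsilon\to0}\log(\text{iterations})/\log(1/\epsilon)$. Its supremum is exactly 3, or exactly 2 with bounded multipliers.

*Proof.* For part 1, take the largest admissible $d$ in Theorem 7 and compare with Theorem 12. For part 2, let $m\to\infty$ in Theorem 9 and compare with Theorem 12. ∎

## VI. Conclusions

The rates $O(\epsilon^{-4})$ and $O(\epsilon^{-3})$ of the bi-level ADMM are attained within the DLR-ACOPF model, on networks of logarithmic size with one thermal limit. No inner stopping rule or nondecreasing penalty schedule improves them. Under the same descent and boundedness assumptions, fixing the network lowers each worst-case exponent by exactly one.

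In the hard instances, a penalty raised to relieve one line slows every other consensus variable. This suggests studying separate penalties for separate devices, or penalties that may decrease. We also leave open whether the term $\ell^2$ in Theorem 12 can be replaced by $\ell$.

## Appendix A. Proof of Lemma 5

We build a connected network with all angle limits equal to zero, so the voltages $V_i$ are real and positive. Voltage limits are $[0.9,1.1]$ unless stated otherwise. Every unmonitored branch is purely reactive. A branch $ij$ of weight $c_{ij}$ carries no real power and contributes $c_{ij}V_i(V_i-V_j)$ to the reactive injection at $i$. A negative weight corresponds to a series capacitor.

A *register* is a bus whose generator has zero real output and reactive limits wide enough never to bind. Its balance equations do not restrict the voltages. We store each entry $z$ in a register as $V=1+z/50$. Voltage limits on the first three registers enforce $(\alpha,s)\in\mathcal D$.

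*Affine equations.* Add a bus with voltage fixed at 1, no generator, and reactive demand $c_0$. Join it to buses $j$ with weights $c_j$. Its balance equation is

$$\sum_jc_j(V_j-1)=c_0 .$$

*Reciprocals.* Let register $i$ have $V_i\in[0.98,1.02]$. Add a bus $k$ with no generator and reactive demand $0.02$. Impose $V_k=V_i$ by an affine gadget whose branch to $k$ has weight 1. Join $k$ to a new register $j$ with weight 1. The balance equation at $k$ is

$$V_k(V_k-1)+V_k(V_k-V_j)=-0.02.$$

Thus $V_j=2V_i-1+0.02/V_i$, which lies within the voltage limits. Since $1/V_i=50(V_j-2V_i+1)$, affine equations may now include $1/V_i$.

*Squares.* Given a stored value $z$, create registers with voltages $V_\pm=1\pm z/50$ and $V_0\in[0.98,1.02]$. Impose

$$\frac1{V_+}+\frac1{V_-}=\frac2{V_0}.$$

Then $V_0=1-z^2/2500$, and an affine equation stores $z^2$.

*Outputs.* For an output $z$, take a new register with $V_o\in[0.98,1.02]$. Use a square gadget and an affine equation to impose $V_o^2=1+z/50$. Give the bus a shunt conductance of 50, and widen its generator's real limits. The generator then produces $50+z$.

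*The monitored line.* In the same way, create a generator bus with $V_o^2=1+h$ and no shunt. Join it by a resistive line of conductance 20 to a leaf with shunt conductance $20/19$. The leaf has voltage $0.95V_o$, so the current is $V_o$. Both $\iota$ and the generator's real output equal $1+h$.

Choose fixed thermal data for which $\iota=1$ has equilibrium temperature $T^{\max}$, and start the line at $T^{\max}$. The solution of (2) moves monotonically toward its equilibrium, which increases with $\iota$. Both temperature models therefore permit exactly $0\le\iota\le1$.

Each point of $\mathcal D$ determines all network variables uniquely and smoothly, and these satisfy every limit. This proves properties 1–3. Each gadget has bounded size and bounded data. Each network variable is a function, with bounded derivatives, of boundedly many entries, and each entry affects boundedly many variables. This proves property 4. ∎

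## Appendix B. Proof of Lemma 10

### A. Describing the feasible set

We use the closed form in [1, Thm. 5 and Prop. 8], obtained by separating variables in (2) and taking partial fractions. It expresses one temperature update through boundedly many equations and sign conditions in boundedly many auxiliary variables. After clearing denominators, these are polynomials of bounded degree in the variables, three exponentials, and two arctangents. Each exponential or arctangent can be taken to have a single auxiliary variable as its argument. All other constraints have polynomial descriptions of bounded degree, with voltage magnitudes as auxiliary variables.

Replace each inequality $g\ge0$ by $g=t^2$, and each $g>0$ by $gt^2=1$, with a new variable $t$. Sum the squares of all the equations. Then $Z$ is the projection of the zero set of a function $G\ge0$ on $\mathbb R^{n'}$, where $n'=O(n)$.

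The function $G$ is a polynomial of bounded degree in the coordinates and in $\ell'=O(\ell)$ functions of the forms

$$e^{ct},\qquad(1+c^2t^2)^{-1},\qquad\arctan(ct).$$

These functions form a Pfaffian chain of degree 3. That is, each derivative is a polynomial of degree at most 3 in the coordinates, the function itself, and earlier functions. Rescaling the auxiliary variables preserves this form.

Khovanskii's theorem [17] (see also [18]) gives the following bound. A system of $k$ equations on $\mathbb R^k$, each of degree at most $m$ in the coordinates and such a chain, has at most

$$2^{\ell'^2}m^k\big(k(m+3)\big)^{\ell'}$$

nondegenerate solutions. For bounded $m$ and $k\le n'+1$, this is at most some $\mathcal K=2^{O(n+\ell^2)}$.

### B. Removing the constraints

Every limiting normal is a limit of proximal normals at nearby points [19, Ch. 6]. We may therefore move each $z_i$ within $Z$ by less than 1, changing $f(z_i)$ by less than $\delta/8$, so that $\zeta_i-\nabla f(z_i)$ is a proximal normal for some $\|\zeta_i\|<2\eta$.

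Choose lifts $\tilde z_i$ with $G(\tilde z_i)=0$. Rescale the auxiliary variables so that these finitely many lifts have norm at most $R+2$. Regard $f$ as a function on $\mathbb R^{n'}$, and pad $\zeta_i$ with zeros. By the proximal normal inequality, for large $M$ the function

$$\varphi_i(z)=f(z)-\zeta_i^\top z+M\|z-\tilde z_i\|^2$$

is coercive and has $\tilde z_i$ as its unique minimizer on $\{G=0\}$.

Let $z_i^\sigma$ minimize $\varphi_i+\sigma G$ on $\mathbb R^{n'}$. Comparison with $\tilde z_i$ shows that $z_i^\sigma\to\tilde z_i$ and $\sigma G(z_i^\sigma)\to0$ as $\sigma\to\infty$. For $F=f+\sigma G$, it follows that

$$F(z_i^\sigma)\to f(z_i),\qquad\nabla F(z_i^\sigma)\to\zeta_i.$$

Fix a large $\sigma$. The open set

$$U=\{z:\ \|z\|<R+3,\ \|\nabla F(z)\|<2\eta\}$$

then contains $L$ points whose values of $F$ differ pairwise by at least $\delta/2$.

### C. Bounding the set of values

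On $U$, define

$$\Phi(z)=\log\big(4\eta^2-\|\nabla F\|^2\big)+\log\big((R+3)^2-\|z\|^2\big).$$

This function tends to $-\infty$ at the boundary of $U$. By Sard's theorem, choose $e\in\mathbb R^{n'}$ that is a regular value both of $-\nabla\Phi$ and of

$$\Psi(z,\lambda)=\lambda\nabla F(z)-\nabla\Phi(z).$$

Multiplying the equations $-\nabla\Phi=e$ and $\Psi=e$ by their positive denominators preserves nondegeneracy in $U$. It also gives equations of bounded degree in the coordinates and the chain.

Every component of $U$ contains a maximizer of $\Phi+e^\top z$, which is a nondegenerate solution of $-\nabla\Phi=e$. Hence $F(U)$ is a union of at most $\mathcal K$ intervals.

The set $\Gamma=\Psi^{-1}(e)$ is a smooth one-dimensional manifold. For each regular value $t\in F(U)$, the function $\Phi+e^\top z$ attains its maximum on $U\cap\{F=t\}$. The Lagrange condition there gives a point of $\Gamma$. Thus $F(\Gamma)$ contains almost every point of $F(U)$.

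Let $z^{(k)}$ denote the $k$-th coordinate. For almost every $t$, the points of $\Gamma$ with $z^{(k)}=t$ are nondegenerate solutions of a square system, so there are at most $\mathcal K$ of them. The area formula gives

$$|F(U)|\le\int_\Gamma|dF|\le2\eta\sum_{k=1}^{n'}\int_\Gamma|dz^{(k)}|\le4\eta n'(R+3)\mathcal K .$$

A union of at most $\mathcal K$ intervals with this total length contains at most $\mathcal K+8\eta n'(R+3)\mathcal K/\delta$ points separated by $\delta/2$. This proves the lemma. ∎
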